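\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Pe}{P_{\epsilon,\lambda}}
\newcommand{\Ps}{P^*_{\epsilon,\lambda}}
\newcommand{\fs}{\phi^*_{\epsilon,\lambda}}
\newcommand{\Hx}{H_{x,\lambda}}
\newcommand{\De}{D_{\epsilon,\lambda}}
\newcommand{\itlim}{\lim_{\lambda\rightarrow 0}\lim_{\epsilon\rightarrow 0}}
\bibpunct{(}{)}{;}{a}{,}{,}

\title{A short proof of the projection representation\\ of the efficient influence function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient estimation in a semiparametric model usually starts from the efficient influence function, which can be hard to derive. \cite{carone2016} showed that it can be computed by perturbing the distribution toward a point, projecting back onto the model, and differentiating the parameter. Their proof consists of a brief algebraic reduction to three high-level conditions, followed by a verification of these conditions. We give a self-contained proof of both parts that uses one identity, one orthogonality relation and one line of inequalities. The reduction is theirs and is only condensed here. The simplification is in the verification, where a Hellinger bound valid in every model replaces the analysis of the Kullback-Leibler divergence and the external inequality on which it rests. Two of the original hypotheses become unnecessary, and models with unbounded likelihood ratios are now covered.
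\end{abstract}

\begin{center}{\small \textbf{Keywords:} canonical gradient, efficient influence function, Hellinger distance, Kullback-Leibler projection, pathwise differentiability.}\end{center}

\section{Introduction}

Infinite-dimensional models allow a statistician to assume no more than is known about the data. The price is that efficient estimators are harder to build. The standard constructions take as input the efficient influence function (EIF) of the target parameter, and finding it ordinarily means describing a tangent space and projecting onto it \citep{pfanzagl1982,bkrw1997}. Formulas that deliver the EIF from evaluations of the parameter alone are therefore valuable.

In nonparametric models, such formulas go back to the description of the influence function as a derivative in the direction of a point mass \citep{hampel1974}. \cite{frangakis2015} turned this description into a numerical method, and \cite{luedtke2015} and \cite{ichimura2015} widened its scope by smoothing the point mass. \cite{carone2016}, hereafter CLV, reached arbitrary models by projecting the perturbed distribution onto the model before evaluating the parameter. Later work includes the study of finite-difference errors in nonparametric models by \cite{jordan2022} and the automatic differentiation approach of \cite{luedtke2024}. Our comparisons are with the 2016 version of CLV, whose proof is the simplest we know of. We have not had access to the proofs in the journal version \citep{carone2019}.

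The result of CLV is established in four theorems. Theorem 1 deduces the representation from three conditions, (A1)--(A3), and Theorems 2--4 verify these conditions. The first step is a rearrangement of a linear equation and uses no property of the projection beyond (A1). We shorten it, but we do not claim a different idea for it, nor for the orthogonality argument behind Theorem 2. The main analytic work is in Theorem 4, which shows that the projection moves by at most a multiple of the size of the perturbation. There, CLV bound a Kullback-Leibler divergence by the $L_2$-norm of a log-likelihood ratio. They bound that norm in terms of the divergence by an inequality quoted from \cite{vanderlaan2004}, solve for the divergence, and pass to the Hellinger distance.

We replace these four steps by the single line \eqref{oneline}. The device is the basic inequality used by \cite{vandegeer1993} to study maximum likelihood estimators, with the perturbed distribution in the role of the empirical measure. Since the perturbation has a square-integrable density, the Cauchy-Schwarz inequality then finishes the argument. The resulting bound has an absolute constant and requires nothing of the model. We also write the algebraic step so that one identity serves both Theorem 1 and Theorem 3, which removes a hypothesis from the latter.

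Section 2 contains the representation and its deduction from (A1)--(A3). Section 3 gives sufficient conditions for (A1)--(A3) and compares them with those of CLV, whose theorem numbering we keep. Section 4 records an error bound, Section 5 presents two examples, and Section 6 concludes. Theorems 2--4 are proved in the Appendix.

\section{Representation of the efficient influence function}

\subsection{Preliminaries}

Let $\mathscr{M}$ be a model on $\mathbb{R}^d$ and $\Psi:\mathscr{M}\rightarrow\mathbb{R}$ a pathwise differentiable parameter. Vector parameters are handled one component at a time. We write $Qf:=\int f\,dQ$ and $\|f\|_{2,Q}:=(Qf^2)^{1/2}$. The tangent space $T_{\mathscr{M}}(P_1)$ at $P_1\in\mathscr{M}$ is the closed linear span in $L_2(P_1)$ of the scores of regular one-dimensional submodels through $P_1$. The EIF $\phi_{P_1}$ is the gradient of $\Psi$ that lies in this space, and it satisfies $P_1\phi_{P_1}=0$. Fix $P\in\mathscr{M}$ and an observation value $x$. The remainder in the linearization of $\Psi$ is
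\begin{equation}\label{remainder}
R(P_1,P)\ :=\ \Psi(P_1)-\Psi(P)+P\phi_{P_1}\ .
\end{equation}

For $\lambda>0$, let $\Hx\ll P$ be a probability distribution, to be thought of as a smoothed point mass at $x$. For $0\leq\epsilon<1$, define the perturbation and its projection by
\begin{equation}\label{proj}
\Pe\ :=\ (1-\epsilon)P+\epsilon \Hx\ ,\qquad \Ps\ \in\ \argmax_{P_1\in\mathscr{M}(P)}\ \Pe\log\frac{dP_1}{dP}\ ,
\end{equation}
where $\mathscr{M}(P):=\{P_1\in\mathscr{M}:P_1\ll P\}$. Taking densities relative to $P$ rather than another dominating measure normalizes the criterion to vanish at $P_1=P$. Since $P$ is itself a candidate,
\begin{equation}\label{beats}
\Pe\log\frac{d\Ps}{dP}\ \geq\ 0\ .
\end{equation}
In particular, $\Ps$, $\Pe$ and $P$ have the same null sets. By Jensen's inequality, $P^*_{0,\lambda}=P$. We write $\fs$ for the EIF at $\Ps$, and
\[
\De\ :=\ \frac{\Psi(\Ps)-\Psi(P)}{\epsilon}
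\]
for the secant slope along the projected path.

\subsection{Arbitrary models}

\begin{theorem}[CLV]\label{main}
Let $\Ps$ exist for all small $\epsilon$ and $\lambda$, and assume that
\begin{enumerate}
\item[(A1)] $\Pe\fs=0$;
\item[(A2)] $\itlim(\Hx-P)\fs=\phi_P(x)$;
\item[(A3)] $\itlim R(\Ps,P)/\epsilon=0$.
\end{enumerate}
Then
\begin{equation}\label{rep}
\phi_P(x)\ =\ \itlim \De\ =\ \lim_{\lambda\rightarrow0}\left.\frac{d}{d\epsilon}\Psi(\Ps)\right|_{\epsilon=0+}.
\end{equation}
\end{theorem}

\begin{proof}
Condition (A1) reads $(1-\epsilon)P\fs+\epsilon\Hx\fs=0$, that is,
\begin{equation}\label{identity}
-\frac{P\fs}{\epsilon}\ =\ (\Hx-P)\fs\ =\ \frac{\Hx\fs}{1-\epsilon}\ .
\end{equation}
The left side is $\De-R(\Ps,P)/\epsilon$ by \eqref{remainder}, so (A2) and (A3) give \eqref{rep}.
\end{proof}

The first equality in \eqref{identity} is the computation of CLV, and the second will give Theorem \ref{thmA2}. The identity also shows that, under (A1) and (A3), condition (A2) is equivalent to the conclusion. This is why we regard the verification of the conditions as part of the proof of the representation.

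We say that $\itlim a_{\epsilon,\lambda}=a$ holds \emph{in the wide sense} if $\lim_{\lambda\rightarrow0}\limsup_{\epsilon\rightarrow0}|a_{\epsilon,\lambda}-a|=0$. This is the usual iterated limit whenever the inner limits exist. Theorem \ref{main} is stated with usual limits. If (A2) and (A3) hold in the wide sense, the same proof gives the first equality in \eqref{rep} in that sense.

\section{Verification of the three conditions}

From now on we assume that $\Ps$ exists. We let $\mathscr{S}_{x,\lambda}$ be the support of $\Hx$ and set $r(\lambda):=\|d\Hx/dP\|_{2,P}$, which is taken to be finite wherever it appears.

\subsection{The estimating equation}

Condition (A1) is a first-order condition for \eqref{proj}. Consider a submodel $\{P_\gamma:|\gamma|<\delta\}\subseteq\mathscr{M}(P)$ that passes through $\Ps$ at $\gamma=0$ with score $s$. We call it \emph{smooth} if the criterion can be differentiated along it under the integral sign, so that $\gamma\mapsto\Pe\log(dP_\gamma/dP)$ has derivative $\Pe s$ at zero.

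\begin{theorem}\label{thmA1}
Each of the following implies (A1):
\begin{enumerate}
\item[(a)] $\fs$ is the score of a smooth submodel;
\item[(b)] scores of smooth submodels span a dense subspace of $T_{\mathscr{M}}(\Ps)$, and $d\Pe/d\Ps\in L_2(\Ps)$.
\end{enumerate}
\end{theorem}

Smoothness is implicit in CLV, whose proof takes the equation $\Pe s=0$ for granted for the submodels involved. That equation is the only consequence of smoothness we use, so the theorem holds under any meaning of regularity that validates their step. Example 2 shows that some such requirement is needed.

\subsection{Continuity along the projected path}

Condition (A2) asks that the EIF change little near $x$ when $P$ is replaced by $\Ps$.

\begin{theorem}\label{thmA2}
Assume that $\lim_{\lambda\rightarrow0}\Hx\phi_P=\phi_P(x)$ and that
\[
\text{(a)}\ \ \itlim\,\sup_{\mathscr{S}_{x,\lambda}}|\fs-\phi_P|=0\qquad\text{or}\qquad\text{(b)}\ \ \itlim\, r(\lambda)\|\fs-\phi_P\|_{2,P}=0\ .
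\]
Then $\itlim\Hx\fs=\phi_P(x)$ in the wide sense. Under (A1), condition (A2) holds in the same sense.
\end{theorem}

CLV assume in addition that $\itlim P\fs=0$. Subtracting this limit from our first conclusion recovers their Theorem 3. The second conclusion shows that the assumption is superfluous for the representation, where (A1) is required anyway. Their proof, like ours, bounds an absolute error and so yields (A2) in the wide sense. If (A1) holds and the inner limit in (a) or (b) is zero for each small $\lambda$, then the inner limit in (A2) exists and equals $\Hx\phi_P$.

\subsection{Size of the remainder}

Condition (A3) depends on how far the projection can move. For $P_1\ll P$, denote the Hellinger distance by $\rho(P_1,P):=\|(dP_1/dP)^{1/2}-1\|_{2,P}$.

\begin{theorem}\label{thmA3}
In any model, and for any $0<\epsilon<1$,
\begin{equation}\label{hellinger}
\rho(\Ps,P)\ \leq\ 2\epsilon\, r(\lambda)\ .
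\end{equation}
Consequently, (A3) holds if, for each small $\lambda$, either
\begin{enumerate}
\item[(a)] $R(\Ps,P)=o\{\rho(\Ps,P)\}$ as $\epsilon\rightarrow0$; or
\item[(b)] for all small $\epsilon$, $d\Ps/dP\leq m_1$ and $|R(\Ps,P)|\leq C\|d\Ps/dP-1\|_{2,P}^2$, where $m_1$ and $C$ are finite constants.
\end{enumerate}
Whenever the two inequalities in (b) hold,
\begin{equation}\label{Rbound}
|R(\Ps,P)|\ \leq\ 4C(1+\sqrt{m_1})^2\,\epsilon^2r(\lambda)^2\ .
\end{equation}
\end{theorem}

Theorem 4 of CLV concludes that $R(\Ps,P)/[\epsilon\{1+r(\lambda)\}]^2$ is bounded. Its hypotheses include (b) and a lower bound $d\Ps/dP\geq m_0>0$. Inequality \eqref{Rbound} gives the same conclusion with an explicit constant and no lower bound. Alternative (a) dispenses with the upper bound too, and does not require the remainder to be quadratic.

\section{Practical considerations}

The same formulas bound the error at given values of $\epsilon$ and $\lambda$. Since $P\phi_P=0$, under (A1) identity \eqref{identity} gives
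\[
\De\ =\ \Hx\phi_P+(\Hx-P)(\fs-\phi_P)+R(\Ps,P)/\epsilon\ .
\]
We have $\|d\Hx/dP-1\|_{2,P}^2=r(\lambda)^2-1$. Under condition (b) of Theorem \ref{thmA3}, the Cauchy-Schwarz inequality and \eqref{Rbound} therefore yield
\[
|\De-\phi_P(x)|\ \leq\ |\Hx\phi_P-\phi_P(x)|+r(\lambda)\|\fs-\phi_P\|_{2,P}+4C(1+\sqrt{m_1})^2\,\epsilon\, r(\lambda)^2\ .
\]
Suppose that $P$ has a Lebesgue density $p$ that is positive and continuous at $x$, and that $\Hx$ is uniform on a cube of side $\lambda$ centered at $x$. Then $r(\lambda)^2\sim\lambda^{-d}/p(x)$, and the last term has order $\epsilon\lambda^{-d}$. This agrees with the rate that \cite{jordan2022} quote from \cite{carone2019}.

The proof of \eqref{hellinger} uses the projection only through \eqref{beats}. The bound thus holds for every maximizer when there are several, and for every iterate of an ascent algorithm started at $P$. Accurate optimization matters for (A1), but not for \eqref{hellinger}.

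\section{Illustrations}

In both examples, $\Hx$ is uniform on $(x-\lambda,x+\lambda)$.

\subsection{Example 1: Unbounded likelihood ratios}

Let $\mathscr{M}=\{N(\theta,1):\theta\in\mathbb{R}\}$ and $\Psi(N(\theta,1))=f(\theta)$, with $f$ continuously differentiable. The EIF at $N(\theta,1)$ is $u\mapsto f'(\theta)(u-\theta)$. Take $P=N(0,1)$ and $x\neq0$. The projection matches the mean of $\Pe$, so $\Ps=N(\epsilon x,1)$. Its density relative to $P$ is $u\mapsto\exp(\epsilon xu-\epsilon^2x^2/2)$, which has range $(0,\infty)$. Theorem 4 of CLV therefore does not apply.

The conditions of Section 3 do hold. The submodel $\gamma\mapsto N(\epsilon x+\gamma f'(\epsilon x),1)$ is smooth with score $\fs$. We have $\Hx\phi_P=\phi_P(x)$, and $\fs\rightarrow\phi_P$ uniformly on bounded sets. Finally,
\[
R(\Ps,P)=f(\epsilon x)-f(0)-\epsilon xf'(\epsilon x)=o(\epsilon)\ ,\qquad\rho(\Ps,P)^2=2\big(1-e^{-\epsilon^2x^2/8}\big)\sim\epsilon^2x^2/4\ ,
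\]
so condition (a) of Theorem \ref{thmA3} is met. As predicted, $\De=\{f(\epsilon x)-f(0)\}/\epsilon\rightarrow f'(0)x=\phi_P(x)$.

\subsection{Example 2: A location model with moving support}

Let $\mathscr{M}$ consist of the translates of the density $p(u)\propto(1-u^2)^4$ on $(-1,1)$. Let $\Psi$ be the location and let $P$ have density $p$. Since $\sqrt{p}$ is continuously differentiable with compact support, the model is differentiable in quadratic mean, with information $0<I<\infty$. Its EIF is $\phi_P(u)=8u/\{I(1-u^2)\}$.

No other translate is dominated by $P$, so $\Ps=P$ and $\De=0$. Take $x=1/2$ and $\lambda<1/2$. Then $\fs=\phi_P$ is a score in the quadratic mean sense, $d\Pe/d\Ps$ is bounded, and (A2) and (A3) hold. Yet $\Pe\fs=\epsilon\Hx\phi_P>0$ and $\phi_P(x)>0$, so both (A1) and the representation fail. Differentiability in quadratic mean thus cannot replace smoothness, either in Theorem \ref{thmA1} or in its counterpart in CLV.

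\section{Concluding remarks}

The representation uses the optimality of the projection twice. Comparing $\Ps$ with its neighbors in the model gives the estimating equation, and comparing it with $P$ gives the Hellinger bound. The inequality $\log t\leq2(\sqrt{t}-1)$ behind the second comparison already appears at the end of the proof of CLV. Applying it at the beginning means that the second moment of a log-likelihood ratio never arises. This matters because that moment can be bounded in terms of the Hellinger distance only under a tail condition on the likelihood ratio \citep{kaji2026}.

Continuity of the EIF and smallness of the remainder relative to a distance remain assumptions, here as in CLV. We do not address how to check them when the EIF is unknown.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{\Roman{equation}}

\begin{proof}[Proof of Theorem \ref{thmA1}]
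Along a smooth submodel with score $s$, the criterion is largest at $\gamma=0$, so $\Pe s=0$. This settles case (a). In case (b), it says that $d\Pe/d\Ps$ is orthogonal in $L_2(\Ps)$ to every such $s$, and hence to their closed linear span, which contains $\fs$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA2}]
The quantity $|\Hx(\fs-\phi_P)|$ is at most the supremum in (a) and, by the Cauchy-Schwarz inequality, at most the product in (b). This proves the first claim. The second follows from the second equality in \eqref{identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA3}]
Put $v:=(d\Ps/dP)^{1/2}-1$, $\rho:=\|v\|_{2,P}$ and $h:=d\Hx/dP-1$. Then $d\Pe/dP=1+\epsilon h$ and $\|h\|_{2,P}\leq r(\lambda)$. Expanding $P\{(1+v)^2\}=1$ gives $Pv=-\rho^2/2$. By \eqref{beats}, the inequality $\log(1+v)\leq v$ and the Cauchy-Schwarz inequality,
\begin{equation}\label{oneline}
0\ \leq\ \Pe\log(1+v)\ \leq\ \Pe v\ =\ Pv+\epsilon P(hv)\ \leq\ -\rho^2/2+\epsilon\, r(\lambda)\rho\ .
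\end{equation}
Hence $\rho\leq2\epsilon r(\lambda)$, which is \eqref{hellinger}. Under (b), $|d\Ps/dP-1|=|v|(2+v)\leq(1+\sqrt{m_1})|v|$, which gives \eqref{Rbound}. Under either (a) or (b), therefore, $R(\Ps,P)=o(\epsilon)$ for each small $\lambda$, and (A3) holds.
\end{proof}

\end{document}
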